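# A SHARP CONDITION FOR THE CONSTRUCTION OF BAYES MINIMAX ESTIMATORS

Claude

*Autonomous unpublished manuscript*

We consider estimation of the mean of a $k$-variate normal distribution with identity covariance matrix, $k\ge3$, under quadratic loss. The prior is a variance mixture of normals with mixing density $h$. Fourdrinier, Strawderman and Wells proved minimaxity of the Bayes estimator when $-(v+1)h'(v)/h(v)$ is the sum of a nondecreasing function bounded above by $A$ and a function with values between $0$ and $B$, provided $A+2B\le(k-2)/2$. We determine all pairs $(A,B)$ for which every such $h$ gives a minimax estimator. For $B\le(k-2)/2$ the exact condition is $A+B\le(k-2)/2-\varepsilon$, where $\varepsilon$ is at most $1/2$ and is exponentially small in $k$. For larger $B$ it is $A+B\le0$. We also show that the spherical Student-$t$ prior with unit scale and an integer number $d$ of degrees of freedom gives a minimax estimator if and only if $k\ge d+5$.

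*AMS subject classifications.* Primary 62C20, 62C10; secondary 62C15.

*Key words and phrases.* Bayes estimate, minimaxity, multivariate normal mean, quadratic loss, superharmonic functions, variance mixtures.

## 1. Introduction.

A proper Bayes estimator of a normal mean which is also minimax is admissible and never has greater risk than the usual estimator. Strawderman [14] found such estimators in dimensions $k\ge5$, and Faith [3] enlarged the class. Both used variance mixtures of normal priors and relied on the monotonicity condition of Baranchik [1]. Stein [13] showed that it is enough for the square root of the marginal density to be superharmonic, a condition which does not require a monotone shrinkage function.

Fourdrinier, Strawderman and Wells [4] turned Stein's criterion into a condition on the mixing density $h$. Put $n=(k-2)/2$ and suppose that

$$
l(v):=-\frac{(v+1)h'(v)}{h(v)}=l_1(v)+l_2(v),\qquad l_1\le A\ \text{ nondecreasing},\qquad 0\le l_2\le B. \tag{1}
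$$

Their Theorem 1 (stated with $l_2>0$ and a growth condition on $h$) gives minimaxity when

$$
A+2B\le n. \tag{2}
$$

In (1), $A+B$ bounds $l$ from above and $B$ bounds the amount by which $l$ can decrease. For monotone $l$ the upper bound may be as large as $n$. Thus (2) lowers the permitted upper bound by the full amount $B$ of the departure from monotonicity.

Later work has carried this result to other settings; see [5] for an account. Wells and Zhou [15] treat an unknown variance. Kubokawa [8] and Fourdrinier, Strawderman and Wells [6] give conditions for general spherical priors in terms of integral transforms. Maruyama [9] and Maruyama and Matsuda [10, 11] treat mixing densities with a pole at $v=0$, which lie outside (1). The closest result is Theorem 3.1 of [10], which uses a decomposition of the same kind and returns (2) when the exponent of the pole is set to zero. We know of no earlier improvement of (2) for the class (1).

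The purpose of this paper is to find the exact condition. We show that every $h$ satisfying (1) gives a minimax estimator if and only if either $A+B\le0$, or

$$
B\le n\qquad\text{and}\qquad A+B+B\,S(n+A,B)\le n,
$$

where $S$, defined in (9) through incomplete gamma functions, lies strictly between $0$ and $1$. Condition (2) corresponds to replacing $S$ by $1$. The necessity concerns the risk itself, and not only its unbiased estimator. For $B\le n$, the true reduction of the upper bound is at most $1/2$ and tends to zero exponentially fast as $k\to\infty$.

Section 2 gives the set-up and reduces the problem to a family of densities with a single break point. Section 3 contains the main theorem and its explicit consequences. Section 4 gives examples. It includes a proof that the Cauchy prior with unit scale gives a minimax estimator for $k=6$, which was observed numerically in [4]. Section 5 has some concluding remarks.

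## 2. Marginals and extremal densities.

### 2.1. *The model.*

Let $X\sim\mathcal N_k(\theta,I_k)$ with $k\ge3$, and let the loss be $\|\delta-\theta\|^2$. An estimator is minimax when its risk never exceeds $k$. By a *mixing density* we mean a positive, locally absolutely continuous function $h$ on $(0,\infty)$ with $\int_0^\infty(1+v)^{-k/2}h(v)\,dv<\infty$. Given $v$, the prior for $\theta$ is $\mathcal N_k(0,vI_k)$, and $v$ has the possibly improper density $h$. With $s=\|x\|^2/2$ and $t=1/(1+v)$, the marginal density is

$$
m(x)=(2\pi)^{-k/2}\int_0^1w(t)e^{-st}\,dt,\qquad w(t)=t^{n-1}h\Big(\frac{1-t}t\Big).
$$

Let $T$ have density proportional to $w(t)e^{-st}$ on $(0,1)$. The (generalized) Bayes estimator is $\delta_h(x)=x+\nabla\log m(x)=(1-ET)x$. By Stein's identity [13], its risk is $k+E_\theta D(X)$, where

$$
D(x)=\frac{4\Delta\sqrt{m(x)}}{\sqrt{m(x)}}=4s\,ET^2-2s(ET)^2-2k\,ET .
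$$

The identity applies because $0<T<1$. We also have

$$
-2k\le-2k\,ET\le D(x)\le4s. \tag{3}
$$

For a density $p$ on $(0,\infty)$ with first two moments $\mu_1$ and $\mu_2$, put $\Phi(p)=2\mu_2/\mu_1-\mu_1$. For $s>0$, let $p_s$ be the density of $U=sT$. Then

$$
D(x)=2\,ET\,\{\Phi(p_s)-k\}. \tag{4}
$$

Hence $\sqrt m$ is superharmonic if and only if $\Phi(p_s)\le k=2n+2$ for all $s>0$. This is inequality (10) of [4].

The density $p_s$ vanishes on $[s,\infty)$. Almost everywhere on $(0,s)$,

$$
u\,(\log p_s)'(u)=n+l(s/u-1)-1-u. \tag{5}
$$

Suppose that $l\le\beta-n$ for some $\beta>0$. By (5), the ratio of $p_s$ to the gamma density with shape $\beta$ is nonincreasing and not constant. The same is true after both densities are multiplied by $u$. Therefore

$$
EU<\beta,\qquad EU^2/EU<\beta+1,\qquad \Phi(p_s)<2\beta+2. \tag{6}
$$

For real $A$ and $B\ge0$, let $\mathcal H(A,B)$ be the class of mixing densities satisfying (1) almost everywhere. Moving a constant from $l_1$ to $l_2$ shows that

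$$
\mathcal H(A',B')\subset\mathcal H(A,B)\qquad\text{if }B'\le B\text{ and }A'+B'\le A+B. \tag{7}
$$

If $l\le A+B$ and $l(v)-l(v')\le B$ for all $v<v'$, then (1) holds with $l_1(v)=\sup_{u\le v}l(u)-B$. A similar decomposition is used in [10].

### 2.2. *Broken gamma densities.*

For $\alpha>0$, $B\ge0$ and $c>0$, define the density

$$
p_{\alpha,B,c}(u)\propto u^{\alpha-1}\max(1,u/c)^B\,e^{-u},\qquad u>0. \tag{8}
$$

Let $Q=Q(\alpha,B,c)$ be its mass on $(0,c)$, let $P=1-Q$, and set

$$
S(\alpha,B)=\sup_{c>0}\,\{Q(\alpha,B,c)-2Q(\alpha+1,B,c)\}. \tag{9}
$$

We have $Q=I/(I+J)$, where

$$
I=\int_0^1y^{\alpha-1}e^{c(1-y)}\,dy\ \ge\ \frac1\alpha,\qquad J=\int_1^\infty y^{\alpha+B-1}e^{-c(y-1)}\,dy .
$$

As $c$ increases, $I$ increases, $J$ decreases, and $Q$ increases from $0$ to $1$.

Let $\mu$ be the mean of (8), and let $\kappa$ and $\omega$ be its conditional means on $(0,c)$ and $(c,\infty)$. Integration by parts gives

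$$
\mu=\alpha+BP,\qquad \kappa=\alpha-1/I. \tag{10}
$$

Since $u\,p_{\alpha,B,c}(u)/\mu=p_{\alpha+1,B,c}(u)$, we have $Q(\alpha+1,B,c)=Q\kappa/\mu$. Applying (10) at $\alpha$ and at $\alpha+1$ then gives

$$
\Phi(p_{\alpha,B,c})=\alpha+B+2+B\,Q\,(1-2\kappa/\mu). \tag{11}
$$

The function $Q(1-2\kappa/\mu)$ is the one maximized in (9). It is continuous, less than $1$, and positive for $c\le\alpha/2$. It tends to $0$ as $c\to0$ and to $-1$ as $c\to\infty$. Hence $0<S<1$.

Differentiation gives $c\,\partial_c\log I=c-\kappa$ and $c\,\partial_c\log J=c-\omega$. Also $\kappa/c$ decreases in $c$, since it is the mean of the density proportional to $y^{\alpha-1}e^{-cy}$ on $(0,1)$. Therefore

$$
0<c\,\partial_c\kappa=(\alpha-\kappa)(c-\kappa)\le\kappa. \tag{12}
$$

The first lemma shows that the densities (8) are least favorable. Its last step is the cut criterion of Karlin and Novikoff [7].

**LEMMA 1.** *Let $h\in\mathcal H(A,B)$ and suppose that $\sup l_1>-n$. For every $s>0$ there exist $\alpha\in(0,n+A]$ and $c>0$ such that $\Phi(p_s)\le\Phi(p_{\alpha,B,c})$.*

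PROOF. Put $f(u)=n+l_1(s/u-1)$ for $0<u<s$, and $f(u)=-\infty$ for $u\ge s$. This function is nonincreasing, and $\alpha_0=f(0+)$ lies in $(0,n+A]$. Consider the part of its completed graph above the axis,

$$
\{(c,\alpha):\ 0<c\le s,\ \ \alpha>0,\ \ f(c+)\le\alpha\le f(c-)\}.
$$

This set is an arc, along which the mean $\alpha+BP$ of $p_{\alpha,B,c}$ varies continuously.

At one end of the arc, $(c,\alpha)\to(0,\alpha_0)$. There the mean tends to $\alpha_0+B$, which exceeds $EU$ by (6). At the other end, $\alpha\to0$ while $c$ stays away from $0$. There $P\le\alpha J\to0$, so the mean tends to $0$. Hence at some point of the arc the density $q=p_{\alpha,B,c}$ has the same mean as $p_s$.

At this point, $n+l(s/u-1)$ is at least $\alpha$ on $(0,c)$ and at most $\alpha+B$ on $(c,s)$. By (5), $q/p_s$ is nonincreasing on $(0,c)$ and nondecreasing on $(c,s)$. Also $q>p_s=0$ on $[s,\infty)$. The set $\{q<p_s\}$ is therefore an interval, with end points $u_1$ and $u_2$, say, and

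$$
\int_0^\infty(u-u_1)(u-u_2)\{q(u)-p_s(u)\}\,du\ge0 .
$$

The two densities have the same mass and mean, so the second moment of $q$ is at least that of $p_s$. Hence $\Phi(p_s)\le\Phi(q)$. $\square$

Lemma 1 leaves a whole range of values of $\alpha$ to be examined. The next lemma reduces this range to its right end point.

**LEMMA 2.** *For each $B\ge0$, the function $\alpha\mapsto\{1-S(\alpha,B)\}/\alpha$ is nonincreasing on $(0,\infty)$.*

PROOF. We have $1-S(\alpha,B)=\inf_cW(\alpha,c)$, where $W=P+2Q\kappa/\mu$. Fix $\alpha_1<\alpha_2$ and $c_1>0$. Let $\lambda$ be the value of $P/\alpha$ at $(\alpha_1,c_1)$. We must show that

$$
\{1-S(\alpha_2,B)\}/\alpha_2\le W(\alpha_1,c_1)/\alpha_1 .
$$

If $\lambda\alpha_2\ge1$, this follows from $S>0$ and $W>P$.

Otherwise the equation $P=\lambda\alpha$ defines a smooth function $c(\alpha)$ on $[\alpha_1,\alpha_2]$ with $c(\alpha_1)=c_1$, because $c\,\partial_c\log(P/Q)=\kappa-\omega<0$. Along this curve,

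$$
\frac W\alpha=\lambda+\frac2{1+\lambda B}\,\frac{Q\kappa}{\alpha^2},\qquad \frac{d\log Q}{d\alpha}=\frac1\alpha-\frac1{\alpha Q}.
$$

Thus $W/\alpha$ is nonincreasing along the curve provided that

$$
\frac{d\log\kappa}{d\alpha}\le\frac1\alpha+\frac1{\alpha Q}.
$$

For fixed $c$, the quantity $\alpha I=\sum_{j\ge0}c^j/\{(\alpha+1)\cdots(\alpha+j)\}$ decreases in $\alpha$. So does $\kappa/\alpha=1-1/(\alpha I)$, and hence $\partial_\alpha\log\kappa\le1/\alpha$. By (12), it now suffices to show that $\sigma=d\log c/d\alpha$ is at most $1/(\alpha Q)$.

Let $V$ have the density (8), and put

$$
a=-\partial_\alpha\log I=E[\log(c/V)\mid V<c],\qquad b=\partial_\alpha\log J=E[\log(V/c)\mid V>c].
$$

Differentiating $\log(J/I)=\log(P/Q)$ along the curve gives $a+b-(\omega-\kappa)\sigma=1/(\alpha Q)$. The required bound on $\sigma$ is therefore equivalent to

$$
\alpha Q(a+b)\le1+\omega-\kappa. \tag{13}
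$$

Integration by parts and the inequality $\log y\le y-1$ give

$$
\alpha a=1+E[V\log(c/V)\mid V<c]\le1+c-\kappa,
$$

so that $\alpha Qa\le Q+c-\kappa$.

We use two bounds for $b$. The first is $b\le(\omega-c)/c$, again from $\log y\le y-1$. For the second, note that given $V>c$, the variable $\log(V/c)$ has a log-concave density on $(0,\infty)$ with value $1/J$ at the origin. Its hazard rate is nondecreasing, hence at least $1/J$, and so $b\le J$. Since $\alpha=\kappa+1/I$ and $QJ/I=P$,

$$
\alpha Qb=Q\kappa b+Qb/I\le\omega-c+P .
$$

Adding the bounds for $\alpha Qa$ and $\alpha Qb$ gives (13). $\square$

## 3. The characterization.

We can now state the main result. Note that $n+A>0$ whenever $A+B>0$ and $B\le n$.

**THEOREM 1.** *Let $k\ge3$ and $n=(k-2)/2$. For real $A$ and $B\ge0$, the following statements are equivalent.*

(i) *The estimator $\delta_h$ is minimax for every $h\in\mathcal H(A,B)$.*

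(ii) *The function $\sqrt m$ is superharmonic for every $h\in\mathcal H(A,B)$.*

(iii) *Either $A+B\le0$, or $B\le n$ and*

$$
A+B+B\,S(n+A,B)\le n. \tag{14}
$$

*If* (iii) *fails, then $\mathcal H(A,B)$ contains an infinitely differentiable $h$ for which $\delta_h$ is not minimax. If in addition $A+B>1$, this $h$ can be chosen to be a probability density.*

PROOF OF THEOREM 1. Stein's identity shows that (ii) implies (i).

Assume (iii), and let $h\in\mathcal H(A,B)$. If $A+B\le0$, or if $B\le n$ and $l_1\le-n$, then $l\le0$, and (6) with $\beta=n$ gives $\Phi(p_s)<k$. In the remaining case Lemma 1 applies. Put $\alpha_*=n+A$. By (11) and Lemma 2, for some $\alpha\in(0,\alpha_*]$,

$$
\begin{aligned}
\Phi(p_s)-2&\le\alpha+B+B\,S(\alpha,B)=2B+\alpha\Big\{1-B\,\frac{1-S(\alpha,B)}\alpha\Big\}\\
&\le2B+\alpha\Big\{1-B\,\frac{1-S(\alpha_*,B)}{\alpha_*}\Big\}\\
&=\Big(1-\frac\alpha{\alpha_*}\Big)2B+\frac\alpha{\alpha_*}\{\alpha_*+B+B\,S(\alpha_*,B)\}.
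\end{aligned}
$$

The last line is at most $2n$, by $B\le n$ and (14). This proves (ii).

Now assume that (iii) fails. We first find $\alpha>0$, $B'\in[0,B]$ and $c>0$ such that

$$
\beta:=\alpha+B'\le n+A+B,\qquad \Phi(p_{\alpha,B',c})>k. \tag{15}
$$

If $B\le n$, take $\alpha=n+A$ and $B'=B$. A suitable $c$ exists by (11) and the failure of (14).

If $B>n$, take $\beta=\min(B,n+A+B)$, which exceeds $n$, and $B'=\beta-\alpha$. As $\alpha\to0$ with $c$ fixed, $Q(\alpha,B',c)\to1$ and $Q(\alpha+1,B',c)\to Q(1,\beta,c)$. The last quantity tends to $0$ with $c$. By (11), $\Phi$ can be made arbitrarily close to $2\beta+2>k$, so (15) can again be satisfied.

Next we round the corner. Choose a smooth positive function $y$ on $(0,\infty)$ such that $zy'(z)/y(z)$ is nondecreasing and $y(z)=\max(z^\alpha,z^\beta)$ outside a small neighborhood of $z=1$. If the neighborhood is small enough, the density $q(u)\propto y(u/c)e^{-u}/u$ satisfies $\Phi(q)>k$. For $\lambda>0$, define

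$$
h_\lambda(v)=(1+v)^n\,y\Big(\frac1{\lambda(1+v)}\Big).
$$

Here $w(t)=y(t/\lambda)/t$ is integrable on $(0,1)$, and $l$ is nonincreasing with values in $[\alpha-n,\beta-n]$. By (7), $h_\lambda\in\mathcal H(A,B)$.

Take $\theta_\lambda$ with $\|\theta_\lambda\|^2=2c/\lambda$, and write $X=\theta_\lambda+Z$ with $Z\sim\mathcal N_k(0,I_k)$. As $\lambda\to0$, we have $\lambda s\to c$ for every value of $Z$. The density $p_s$ is proportional to $y(u/(\lambda s))e^{-u}/u$ on $(0,s)$, so its first two moments converge to those of $q$. By (4),

$$
\frac{D(X)}\lambda\longrightarrow\frac2c\,\{\Phi(q)-k\}\int_0^\infty u\,q(u)\,du>0 .
$$

On the event $\|Z\|\le\|\theta_\lambda\|/2$ we have $s\ge c/(4\lambda)$, and (3) and (6) give $D(X)/\lambda\ge-8k\beta/c$. The complementary event has probability $o(\lambda)$, and on it $D\ge-2k$. By Fatou's lemma, the risk of $\delta_{h_\lambda}$ at $\theta_\lambda$ exceeds $k$ for small $\lambda$. Thus (i) fails.

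Finally, suppose that $A+B>1$, and fix such a $\lambda$. The function $l$ equals $\alpha-n$ for large $v$. For large $v_0$, modify $l$ so that it rises smoothly to $A+B$ on $[v_0,v_0+1]$ and stays there, leaving $h_\lambda$ unchanged on $(0,v_0]$. The new $l$ is at most $A+B$ and decreases by at most $B'$. The new mixing density therefore lies in $\mathcal H(A,B)$, and it is integrable. It is bounded by $h_\lambda$ and converges to $h_\lambda$ as $v_0\to\infty$. By dominated convergence, $D(x)$ converges for each $x$, and by (3) so does the risk at $\theta_\lambda$. This risk therefore exceeds $k$ for large $v_0$. $\square$

By (7), for fixed $B$ the values of $A+B$ for which (i) holds form a half-line. It is closed, since $S$ is a supremum of continuous functions. We may therefore write (iii) as

$$
A+B\le n-\varepsilon_k(B).
$$

The function $\varepsilon_k$ is nondecreasing. We have $\varepsilon_k(0)=0$, $0<\varepsilon_k(B)\le B$ for $0<B\le n$, and $\varepsilon_k(B)=n$ for $B>n$. The following corollary says that $\varepsilon_k(n)\le1/2$, and it can be applied without computing $S$.

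**COROLLARY 1.** *Let $k\ge3$ and $h\in\mathcal H(A,B)$, with*

$$
B\le\frac{k-2}2\qquad\text{and}\qquad A+B\le\frac{k-3}2 .
$$

*Then $\sqrt m$ is superharmonic and $\delta_h$ is minimax.*

PROOF. Let $B=n$ and $\alpha=n-\varepsilon>0$. By (10), $\mu=2\alpha+\varepsilon-nQ$ and $Q\kappa=\alpha Q-Q/I$. Substituting in (11) gives two expressions for the same quantity:

$$
\mu\{k-\Phi(p_{\alpha,n,c})\}=(nQ-\varepsilon)^2+2\alpha\varepsilon-\frac{2n}{I+J}, \tag{16}
$$

$$
\mu\{k-\Phi(p_{\alpha,n,c})\}=\Big(nQ-\varepsilon-\frac1I\Big)^2+2\varepsilon\kappa-\frac1{I^2}. \tag{17}
$$

Condition (14), with $A=-\varepsilon$ and $B=n$, says that this quantity is nonnegative for all $c$.

By (7), it suffices to treat $B=n$ and $A=-1/2$. If $k=3$, then $A+B=0$ and there is nothing to prove. Let $k\ge4$ and $\varepsilon=1/2$. For $c\ge\alpha$, (12) gives $1/I^2=(\alpha-\kappa)^2\le\kappa$, so (17) is nonnegative.

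For $c\le\alpha$, put $y=e^z$ in $J$ and use $\alpha+n=2\alpha+1/2$. This gives

$$
\begin{aligned}
J&\ge\int_0^{\log4}e^{z/2}\exp\{\alpha(2z+1-e^z)\}\,dz\\
&\ge\int_0^{\log4}e^{z/2}\{1+\alpha(2z+1-e^z)\}\,dz=2+\alpha\Big(16\log2-\frac{32}3\Big)>2 .
\end{aligned}
$$

Hence $I+J\ge1/\alpha+2=2n/\alpha$, and (16) is nonnegative. $\square$

In high dimensions the constant $1/2$ can be replaced by a much smaller one.

**COROLLARY 2.** *As $k\to\infty$,*

$$
\varepsilon_k(n)^{1/k}\to\frac{e\log2}2=0.942\ldots .
$$

*If $\liminf B_k>0$ and $\limsup B_k/n<1$, then $\varepsilon_k(B_k)^{1/k}\to\sqrt e/2=0.824\ldots$.*

PROOF. Let $\alpha+B=2n-\varepsilon$ with $0\le\varepsilon\le1/2$, and let $c=\xi n$ with $\xi\in(0,2)$ fixed. Stirling's formula gives, uniformly in $\varepsilon$,

$$
J^{-1/n}\to\varphi(\xi):=\xi^2e^{2-\xi}/4 .
$$

The function $\varphi$ is increasing on $(0,2)$.

First let $B=n$. For $\xi>1$ we also have $I^{1/n}\to e^{\xi-1}/\xi$. At $\xi_0=\log4$, both $J^{-1/n}$ and $I^{-2/n}$ tend to $r_0=(e\log2)^2/4$.

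Take $\varepsilon=r^n$ with $r_0<r<1$, and let $n$ be large. For $c\le\xi_0n$, (16) is positive because $1/J\le r_0^{n+o(n)}$. For $c\ge\xi_0n$, (17) is positive because $1/I^2\le r_0^{n+o(n)}$ and $\kappa=\alpha-1/I\ge1$. Thus $\varepsilon_k(n)\le r^n$.

Now take $\varepsilon=r^n$ with $r<r_0$, and choose $\xi\in(1,\xi_0)$ with $\varphi(\xi)>r$. At $c=\xi n$ we have $Q=(\xi e/4)^{n+o(n)}$ and $1/(I+J)=\varphi(\xi)^{n+o(n)}$. Since $(\xi e/4)^2<\varphi(\xi)$, (16) is negative for large $n$. Thus $\varepsilon_k(n)>r^n$. As $n/k\to1/2$, the first assertion follows.

For the second assertion, let $B=B_k$, so that $\liminf(\alpha-n)/n>0$. If $Q(1-2\kappa/\mu)>0$, then $\kappa<\mu/2\le n$. In that case $I=1/(\alpha-\kappa)\le1$ for large $n$, and (12) gives $c\le n+O(1)$. Hence $Q\le1/J\le(e/4)^{n+o(n)}$.

Conversely, at $c=\xi n$ with $\xi<1$ we have $1/\alpha\le I\le1$ for large $n$. Therefore $Q=\varphi(\xi)^{n+o(n)}$, $\mu/n\to2$ and $1-2\kappa/\mu\ge1-\xi+o(1)$. Letting $\xi\uparrow1$, we obtain $B\,S(\alpha,B)=(e/4)^{n+o(n)}$, uniformly in $\varepsilon\in[0,1/2]$. Since (14) reads $B\,S(\alpha,B)\le\varepsilon$, the result follows. $\square$

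COMMENT 1. Theorem 1 contains Theorem 1 of [4]. If (2) holds and $A+B>0$, then $B<n$, and (14) follows from $S<1$. No growth condition on $h$ is needed beyond the finiteness of the marginal. Requiring $l_2>0$, as in [4], does not enlarge the range of pairs with $B>0$. Indeed the second inequality in (15) is strict, so that $B'$ can be taken smaller than $B$, and then the counterexamples have $l_2\ge B-B'>0$.

COMMENT 2. If $h$ is integrable, the minimax estimators obtained here are proper Bayes and hence admissible. More generally, Theorem 3.1 of [12] shows that $\delta_h$ is admissible whenever $\int_0^\infty h(v)(1+v)^{-1}\,dv<\infty$.

## 4. Examples.

We give two families of examples. In both, the gain over (2) is about a factor of two in the dimension when $l$ is far from monotone.

### 4.1. *Mixtures of Strawderman-type priors.*

Superharmonicity of $\sqrt m$ is not in general preserved when priors are mixed. This is the difficulty addressed in [2] for priors with different centers. However, the mixing densities satisfying

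$$
-\tfrac12\le l(v)\le\tfrac{k-3}2
$$

form a convex cone, because the function $l$ of a sum is a weighted average of those of its terms. This cone is contained in $\mathcal H(-1/2,n)$, so all its members give minimax estimators by Corollary 1. In particular, $\delta_h$ is minimax for

$$
h(v)=\int(v+\tau)^{-a}\,M(da,d\tau),
$$

where $M$ is any nonzero finite measure on $[0,(k-3)/2]\times[1,\infty)$. For $k\ge6$ this family includes proper priors.

For instance, let $h(v)=c_1(1+v)^{-a_1}+c_2(1+v)^{-a_2}$ with $0\le a_1<a_2$. Condition (2) covers all positive weights only when $k\ge4a_2-2a_1+2$. Corollary 1 covers them when $k\ge2a_2+3$. The second component alone meets (2) only when $k\ge2a_2+2$, so mixing raises the required dimension by at most one.

### 4.2. *Student priors.*

The spherical Student-$t$ prior with $d$ degrees of freedom and scale $\tau$ has $h(v)=v^{-d/2-1}\exp\{-d\tau/(2v)\}$. Hence

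$$
l(v)=\frac{d+2}2+\frac\eta v-\frac{d\tau}{2v^2},\qquad \eta=\frac{d+2-d\tau}2 .
$$

If $\eta\le0$, then $l$ is increasing and (2) gives minimaxity for $k\ge d+4$. If $\eta>0$, then $h\in\mathcal H((d+2)/2,B)$ with $B=\eta^2/(2d\tau)$. Condition (2) becomes $k\ge d+4+4B$, whereas Corollary 1 gives minimaxity for

$$
k\ge d+5+2B .
$$

For the Cauchy prior with $\tau=1/4$, the requirement drops from $k\ge21$ to $k\ge14$.

When $\tau=1$ and $d$ is an integer, (2) covers every $k\ge d+5$ except $d=1$, $k=6$. In that case $A+B=n$ and $B=1/2$, so Theorem 1 does not apply either. We settle it by a separate argument.

**PROPOSITION 1.** *Let $k\ge3$, $\tau=1$, and let $d$ be a positive integer. The Bayes estimator under the Student-$t$ prior is minimax if and only if $k\ge d+5$.*

PROOF. Suppose that $k\le d+4$. We use only that $\eta>0$. As $t\to0$, we have $w(t)=t^{\alpha-1}\{1+\eta t+O(t^2)\}$ with $\alpha=(k+d)/2$. Watson's lemma gives

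$$
\Phi(p_s)=(\alpha+2)(1+\eta/s)+O(s^{-2}),\qquad s\,ET\to\alpha .
$$

Since $\alpha+2\ge k$, (4) shows that $D(x)\ge C\|x\|^{-4}$ for some $C>0$ and all large $\|x\|$. Moreover $D\ge-2k$, and $\|X-\theta\|>\|\theta\|/2$ with exponentially small probability. The risk therefore exceeds $k$ for large $\|\theta\|$.

It remains to treat $d=1$, $k=6$. Here

$$
w(t)=t^{5/2}(1-t)^{-3/2}\exp\Big\{-\frac t{2(1-t)}\Big\},\qquad \frac{tw'(t)}{w(t)}=3-g(t),\qquad g(t)=\frac{(1-2t)^2}{2(1-t)^2}.
$$

Integration by parts gives $s\,ET=4-Eg(T)$ and $s\,ET^2=5\,ET-E[Tg(T)]$. If $T'$ is an independent copy of $T$, it follows that

$$
6-\Phi(p_s)=E[g(T)(2T-T')]/ET .
$$

We show that the expectation is nonnegative conditionally on $T+T'=z$, for each $z\in(0,2)$.

Write $T=z(1+Y)/2$, so that $2T-T'=3T-z=z(1+3Y)/2$. Given $z$, the density of $Y$ is even and proportional to $w(z(1+y)/2)\,w(z(1-y)/2)$, with $w=0$ outside $(0,1)$. Put $\psi(t)=(1-2t)^2(1+2t)$. Then $g=\psi r$, where $r(t)=1/\{2(1-t)^2(1+2t)\}$ is increasing on $(0,1)$. Hence

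$$
g(T)(3T-z)\ge r(z/3)\,\psi(T)(3T-z).
$$

With $m_j=E[Y^j\mid z]$, it is therefore enough to prove that

$$
E[\psi(T)(1+3Y)\mid z]=(1-z)^2(1+z)+z(12z^2-7z-3)\,m_2+3z^3m_4\ \ge\ 0. \tag{18}
$$

The function $w(t)/t^{12/5}$ is log-concave. Indeed, the second derivative of its logarithm is $-1/(10t^2)+(1-3t)/\{2(1-t)^3\}$, and $t^2(1-3t)/\{2(1-t)^3\}\le1/36$ on $(0,1/3]$. Thus the density of $Y$ is $(1-y^2)^{12/5}$ times a nonincreasing function of $|y|$. Comparison with the densities proportional to $(1-y^2)^{12/5}$ and $(1-y^2)^{17/5}$ gives

$$
m_2\le\frac1{7.8},\qquad \frac{m_2-m_4}{1-m_2}\le\frac1{9.8}.
$$

In particular $m_4\ge\max\{0,(10.8\,m_2-1)/9.8\}$. Inserting this in (18) gives a lower bound which is piecewise linear in $m_2$. It need only be checked at $m_2=0$, $1/10.8$ and $1/7.8$.

The first case is clear. After multiplication by $10.8$ and $7.8$, respectively, the other two values are at least

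$$
(22.8z-17.8)\Big(z^2-\frac{23}{38}\Big)+\frac1{38}\qquad\text{and}\qquad(20.7z-14.8)\Big(z^2-\frac{12}{23}\Big)+\frac9{115}.
$$

The two factors of the first product have the same sign for $z>0$ outside $[0.77,0.79]$, and those of the second outside $[0.71,0.73]$. On these intervals the linear factor is at most $0.32$ and the quadratic factor at most $0.02$ in absolute value. Both expressions are therefore positive, which proves (18). $\square$

The first part of the proof applies whenever $\tau<(d+2)/d$. For the Cauchy prior in dimension five, it shows that the sufficient condition $\tau\ge3$ from [3] and [4] is also necessary.

## 5. Concluding remarks.

Over the classes $\mathcal H(A,B)$, nothing is lost by working with the superharmonicity of $\sqrt m$ in place of the risk. The reason is that the break point of a least favorable mixing density can be moved to very large variances, where the risk and its unbiased estimator agree to first order. The exact condition has two parts. As long as $l$ decreases by no more than $(k-2)/2$, its upper bound can be almost as large as in the monotone case. If a larger decrease is allowed, with no lower bound on $l$, minimaxity is guaranteed only when $l\le0$, which excludes proper priors.

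The necessity in Theorem 1 is a statement about classes. An individual prior outside the range may still give a minimax estimator, as Proposition 1 shows. Our results also do not cover the mixing densities with a pole at the origin studied in [9, 10, 11], or the case of an unknown variance studied in [15]. It would be of interest to find the exact conditions in those settings.

## REFERENCES

[1] BARANCHIK, A. J. (1970). A family of minimax estimators of the mean of a multivariate normal distribution. *Ann. Math. Statist.* **41** 642–645.

[2] BHAGWAT, P., STRAWDERMAN, W. E. and GEORGE, E. I. (2026). Proper Bayes minimax multiple shrinkage estimation. arXiv:2607.23717.

[3] FAITH, R. E. (1978). Minimax Bayes estimators of a multivariate normal mean. *J. Multivariate Anal.* **8** 372–379.

[4] FOURDRINIER, D., STRAWDERMAN, W. E. and WELLS, M. T. (1998). On the construction of Bayes minimax estimators. *Ann. Statist.* **26** 660–671.

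[5] FOURDRINIER, D., STRAWDERMAN, W. E. and WELLS, M. T. (2018). *Shrinkage Estimation*. Springer, Cham.

[6] FOURDRINIER, D., STRAWDERMAN, W. E. and WELLS, M. T. (2025). Constructing Bayes minimax estimators through integral transformations. arXiv:2505.07649.

[7] KARLIN, S. and NOVIKOFF, A. (1963). Generalized convex inequalities. *Pacific J. Math.* **13** 1251–1279.

[8] KUBOKAWA, T. (2007). Characterization of priors in the Stein problem. *J. Japan Statist. Soc.* **37** 207–237.

[9] MARUYAMA, Y. (1998). A unified and broadened class of admissible minimax estimators of a multivariate normal mean. *J. Multivariate Anal.* **64** 196–205.

[10] MARUYAMA, Y. and MATSUDA, T. (2023). Minimaxity under half-Cauchy type priors. arXiv:2308.09339.

[11] MARUYAMA, Y. and MATSUDA, T. (2024). Minimaxity under the half-Cauchy prior. arXiv:2406.08892.

[12] MARUYAMA, Y. and STRAWDERMAN, W. E. (2021). A review of Brown 1971 (in)admissibility results under scale mixtures of Gaussian priors. arXiv:2110.01945.

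[13] STEIN, C. (1981). Estimation of the mean of a multivariate normal distribution. *Ann. Statist.* **9** 1135–1151.

[14] STRAWDERMAN, W. E. (1971). Proper Bayes minimax estimators of the multivariate normal mean. *Ann. Math. Statist.* **42** 385–388.

[15] WELLS, M. T. and ZHOU, G. (2008). Generalized Bayes minimax estimators of the mean of multivariate normal distribution with unknown variance. *J. Multivariate Anal.* **99** 2208–2220.
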